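# Aliasing in the LAN norm of discretely observed reversible diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A scalar reflected diffusion is reversible, so its drift is identified at every sampling distance, and one expects more frequent observations to be more informative. We show that this can fail by an arbitrarily large factor. For any $\Delta<\Delta'<2\Delta$, there are a smooth drift and a direction whose LAN norm at sampling distance $\Delta$ is negligible compared with that at $\Delta'$. For gradient diffusions in dimension two or higher, the same happens whenever $\Delta'/\Delta$ is not an integer. More generally, finitely many commensurable sampling distances there control exactly the distances in their Arf closure. The proofs use passage times of birth-and-death chains and a spectral approximation of such chains by diffusions.

## 1. Introduction

Let $(X_t:t\ge0)$ be a diffusion on $[0,1]$ with reflecting boundary, which in the interior solves
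$$dX_t=b(X_t)\,dt+\sqrt2\,dW_t .$$
Suppose that the drift $b$ is to be inferred from $(X_0,X_\Delta,\dots,X_{n\Delta})$, with $\Delta>0$ fixed. Minimax rates for such data were obtained by Gobet, Hoffmann and Reiß [10], and posterior contraction rates by Nickl and Söhl [13]. Wang [15] proved that the model is locally asymptotically normal (LAN). The squared LAN norm $I(\Delta)$ of a direction $h$ is the Fisher information of one transition in the submodel $b+\eta h$.

We ask how these norms compare for different $\Delta$. Discarding observations shows that the information per unit time, $I(\Delta)/\Delta$, does not increase when $\Delta$ is multiplied by an integer. Is it decreasing in $\Delta$, at least up to a universal constant?

There are reasons to expect so. For processes with independent stationary increments, monotonicity along commensurable distances follows from the maximal correlation inequality of Dembo, Kagan and Shepp [6], by the argument of Courtade [4]. The familiar obstruction for general Markov processes is aliasing (Phillips [14]). It comes from non-real eigenvalues of the generator, and Hansen and Scheinkman [11] showed that reversibility removes the resulting identification problem. The dependence of the information on $\Delta$ has been studied through expansions as $\Delta\to0$ [1, 5], and across all scales for a compound Poisson model by Duval and Hoffmann [8]. We know of no earlier result that decides the question for reversible diffusions.

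The main result of this paper is that the answer is negative, already in the model of [15]. For every $n\ge2$, dividing a fixed time interval into $n+1$ rather than $n$ equal parts can destroy all but an arbitrarily small fraction of the Fisher information (Theorem 1). In dimension $d\ge2$ we also determine which comparisons between commensurable sampling distances do hold (Theorem 2). There are two ingredients.

- The first is that a rare crossing of a potential barrier runs to a nearly deterministic timetable. We perturb the dynamics so that the crossing path briefly departs from its timetable and returns to it, and does so again exactly $\Delta$ later. Two observations at distance $\Delta$ are then displaced equally, which looks like a shift of the unknown crossing time. At distance $\Delta'$ only one of them is displaced.
- The second is that the Fisher information of a reversible chain on a path, or on a planar graph, is a limit of squared LAN norms of diffusions in dimension one or two, respectively. This allows us to work with finite chains.

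The main difficulty is that failed attempts to cross the barrier are exponentially more frequent than crossings, and they meet the perturbation too. The barrier has to be shaped so that they nevertheless carry less information.

Section 2 states the theorems and derives them from three propositions, which are proved in Sections 3, 4 and 5.

## 2. Main results

### 2.1. The model and its LAN norm

For $d\ge1$, let $X$ be the diffusion on $[0,1]^d$ with drift $b$, noise $\sqrt2\,dW$ and normal reflection. We call $(b,h)$ *admissible* if $b=\nabla\Phi$ and $h=\nabla H$ with $\Phi,H\in C^\infty([0,1]^d)$. For $d=1$ we also require $b$ and $h$ to vanish at $0$ and $1$, as in [15]. The process is reversible with invariant density $\mu_b\propto e^\Phi$, and we take $X_0\sim\mu_b$.

Let $p_{t,b}$ be the transition density, and put $M_t=2^{-1/2}\int_0^th(X_s)\cdot dW_s$. By Girsanov's theorem,
$$\frac{p_{t,b+\eta h}}{p_{t,b}}(X_0,X_t)=E\big[e^{\eta M_t-\eta^2\langle M\rangle_t/2}\,\big|\,X_0,X_t\big].$$
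Differentiating in $L^2$ at $\eta=0$ shows that the score of one transition is $E[M_t\mid X_0,X_t]$. Its Fisher information is
$$I(t)=I_{b,h}(t):=E\big[E[M_t\mid X_0,X_t]^2\big].$$
For $d=1$ this is $\|h\|^2_{LAN}$ of [15] at sampling distance $t$.

### 2.2. Loss of information in the scalar model

**Theorem 1.** *Let $d=1$, $0<\Delta<\Delta'<2\Delta$ and $\varepsilon>0$. There is an admissible pair $(b,h)$ such that*
$$I(\Delta)+\operatorname{Var}_{\mu_b}(H)<\varepsilon\, I(\Delta').$$

Neither endpoint of the range of $\Delta'$ can be included, since $I(2\Delta)\le2I(\Delta)$.

### 2.3. Comparison of sampling distances in higher dimension

The *Arf closure* of $Z\subset(0,\infty)$ is the smallest set $S\supseteq Z\cup\{0\}$ such that
$$x,y,z\in S,\quad z\le\min(x,y)\quad\Longrightarrow\quad x+y-z\in S. \tag{1}$$
This notion comes from the theory of curve singularities [2].

**Theorem 2.** *Let $d\ge2$, let $Z$ be a finite nonempty set of positive integer multiples of some $\Delta>0$, and let $t>0$. The following are equivalent.*

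1. *There is $C<\infty$ such that $I(t)\le C\sum_{s\in Z}I(s)$ for all admissible pairs.*
2. *There are points $0=\theta_0,\theta_1,\dots,\theta_k=t$ in $[0,t]$ with $|\theta_i-\theta_{i-1}|\in Z$ for all $i$.*
3. *The number $t$ lies in the Arf closure of $Z$.*

In particular, a single distance controls only its integer multiples. The distances $3$ and $5$ together control $7=5-3+5$, but not $4$.

### 2.4. Statistical consequences and remaining cases

The Fisher information for $\eta$ in $(X_0,X_{T/n},\dots,X_T)$ is $\mathcal J_n=\operatorname{Var}_{\mu_b}(H)+nI(T/n)$. By Theorem 1, the ratio $\mathcal J_{n'}/\mathcal J_n$ can be arbitrarily small whenever $n<n'<2n$.

Semiparametric efficiency bounds are affected in the same way. Take $(b,h)$ from Theorem 1, and consider the linear functional of the drift represented by $h$ in the LAN inner product at distance $\Delta'$. Its Cramér–Rao bound per observation is $I(\Delta')$ at distance $\Delta'$. At distance $\Delta$ it is at least $I(\Delta')^2/I(\Delta)$, which is more than $1/\varepsilon$ times larger.

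The effect is confined to particular distances. Inequality (2) below holds in every dimension and gives, for $a>0$ and integers $k\ge1$,
$$I(\Delta+ka)^{1/2}\le k\,I(\Delta+a)^{1/2}+(k-1)\,I(\Delta)^{1/2}.$$

Our examples use large drifts and rare events, so the theorems concern ratios of informations and not their absolute size. We have not decided whether a universal comparison holds for $d=1$ and non-integer $\Delta'/\Delta>2$.

### 2.5. Proof of Theorems 1 and 2

A *network* is a finite connected simple graph with masses $m_x>0$ on its vertices, and conductances $c_e>0$ and numbers $w_e\in\mathbb R$ on its edges. For small $\eta$, its Markov chain leaves $x$ along the edge $e$ at rate $c_e(1+\eta w_e)/m_x$. We write $p_t$ for the transition matrix and $\pi_t(x,y)=m_xp_t(x,y)$, which is symmetric. A dot denotes $\partial_\eta$, and quantities are evaluated at $\eta=0$. For a discrete measure $\nu$ depending on $\eta$, put
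$$\mathcal F(\nu)=\sum\dot\nu^2/\nu,\qquad\text{and define}\qquad\mathcal I(t)=\mathcal F(\pi_t).$$

**Proposition 3.** *For each $\gamma\in(1,2)$ there are networks on paths, indexed by $N$, with $\mathcal I(\gamma)>0$ and $\mathcal I(1)/\mathcal I(\gamma)=O(N^{-1/2}\log N)$.*

**Proposition 4.** *Let $V\in C([0,\tau])$, and fix finitely many times $s>0$. There is a sequence of planar networks such that, at each of these times,*
$$\mathcal I(s)\to\frac1s\int_0^{(\tau-s)_+}\big(V(\theta+s)-V(\theta)\big)^2d\theta .$$

**Proposition 5.** *Take a network of total mass one, on a path if $d=1$ or on a planar graph if $d=2$, and fix finitely many times $t>0$. There is a sequence of admissible pairs with $\operatorname{Var}_{\mu_b}(H)\to0$ and $I(t)\to\mathcal I(t)$ at each of these times.*

Multiplying all masses and conductances by a constant multiplies $\mathcal I$ by that constant. The normalisation in Proposition 5 therefore does not affect ratios.

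*Proof of Theorem 1.* Take $\gamma=\Delta'/\Delta$ and $N$ large in Proposition 3. Divide the conductances by $\Delta$, normalise, and apply Proposition 5. ∎

*Proof of Theorem 2.* **2 ⇔ 3.** Walks as in statement 2 for $x$, for $z$ (run backwards) and for $y$ concatenate to a walk for $x+y-z$ when $z\le\min(x,y)$. Hence 3 implies 2.

Conversely, take a walk from $0$ to $t$ within $[0,t]$, with step lengths in the Arf closure and as few steps as possible. Its directions alternate, by (1) with $z=0$. If there is more than one step, the second is no longer than the first, and the last but one is no longer than the last. So some shortest step has two neighbours, and (1) merges the three. This contradicts minimality, so there is only one step.

**2 ⇒ 1.** For $0\le u<v\le t$, the increment $M_v-M_u$ is conditionally independent of $(X_0,X_t)$ given $(X_u,X_v)$. Thus $E[M_v-M_u\mid X_0,X_t]$ has $L^2$ norm at most $I(v-u)^{1/2}$. Since $M_t=\sum_i(M_{\theta_i}-M_{\theta_{i-1}})$, we obtain
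$$I(t)^{1/2}\le\sum_{i=1}^kI(|\theta_i-\theta_{i-1}|)^{1/2}.\tag{2}$$

**1 ⇒ 2.** Let $\mathcal O\subset\Delta\mathbb Z\cap[0,t]$ be the set of points reachable from $0$ by steps in $\pm Z$ within $[0,t]$, and suppose $t\notin\mathcal O$. Choose $a>0$ smaller than $\Delta$ and than the distance from $t$ to $\Delta\mathbb Z\setminus\{t\}$. Take a continuous $\phi\ne0$ supported in $(0,a)$, and put
$$\tau=t+a,\qquad V(\theta)=\sum_{o\in\mathcal O}\phi(\theta-o).$$

Every point of $\Delta\mathbb Z\cap[0,\tau]$ lies in $[0,t]$. If two such points differ by $s\in Z$, then both or neither lie in $\mathcal O$. Hence $V(\theta+s)=V(\theta)$ for $0\le\theta\le\tau-s$. On the other hand, $V(\theta+t)=0$ and $V(\theta)=\phi(\theta)$ for $0\le\theta\le a$.

By Propositions 4 and 5, statement 1 fails for $d=2$. For $d>2$, let $\Phi$ and $H$ depend only on the first two coordinates. ∎

## 3. A birth-and-death chain with aliasing

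In this section we prove Proposition 3.

### 3.1. Preliminaries and notation

We have
$$\mathcal F(\nu)=\sup_F\big(2\dot\nu(F)-\nu(F^2)\big),\tag{3}$$
with equality at $F=\dot\nu/\nu$. Hence $\mathcal F$ is subadditive under sums and under mixtures with weights independent of $\eta$. It also decreases when states are merged, and $\mathcal F(\nu)\ge\dot\nu(F)^2/\nu(F^2)$.

Writing $\nabla_e$ for the difference along $e$, Duhamel's formula reads
$$\dot\pi_t(x,y)=-\sum_ew_ec_e\int_0^t\nabla_ep_s(\cdot,x)\,\nabla_ep_{t-s}(\cdot,y)\,ds.\tag{4}$$
The Poisson weights $\mathrm{Po}_u(k)=e^{-u}u^k/k!$ satisfy
$$\int_0^t\mathrm{Po}_{rs}(i)\,\mathrm{Po}_{r(t-s)}(j)\,ds=r^{-1}\,\mathrm{Po}_{rt}(i+j+1).\tag{5}$$

We use two known facts about an irreducible continuous-time birth-and-death chain on $\{0,\dots,L\}$ with generator $\mathcal L$ and invariant law $\mu$.

**(F1)** The passage time from $0$ to $L$ is distributed as a sum of independent exponential variables, whose rates are the eigenvalues of $-\mathcal L$ killed at $L$ (Karlin and McGregor [12]; see [9, Theorem 1.1]).

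**(F2)** For all $t>0$ and all $x,y$, we have $p_t(x,y)/\mu_y\ge p_t(0,L)/\mu_L$ (Ding, Lubetzky and Peres [7, Proposition 4]).

### 3.2. Definition of the chain

Put $\beta=\gamma/2$, so that $\gamma-1<\beta<1$. A constant $\sigma\in(0,(1-\beta)/8]$ will be fixed in Lemma 9. Set
$$\kappa=48/\sigma^2,\qquad r=\kappa e^\kappa N,\qquad \ell=2\lfloor N^{5/6}\rfloor,\qquad\alpha=N^{-10}.$$
Throughout this section $N$ is large, and implicit constants depend only on $\gamma$ and $\sigma$.

A *slope* is a path $0,1,\dots,L$. We call $0$ its *top*, the states $0,\dots,n-1$ its *ramp*, the states $n,\dots,L-1$ its *chute*, and $L$ its *well*. The masses are $m_x=2^x$ for $x<n$, and $m_x=m_{x-1}/\alpha$ for $x\ge n$. The edge $\{x,x+1\}$ has conductance $m_xr_x$, so that $r_x$ is the downward rate. We use two slopes.

- Slope $\mathsf A$ has $r_x=\kappa(N+x)$ on the ramp, $r_x=r$ in the chute, and $L=n+\ell$.
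- Slope $\mathsf B$ has $r_x=r$ everywhere, $n=\lfloor\sigma r/2\rfloor$, and $L=n+\lfloor\beta r\rfloor\le r$.

Let $T_{j,k}$ be the passage time from $j$ to $k>j$ when the jump $j\to j-1$ is suppressed. Its mean is
$$ET_{j,k}=\sum_{x=j}^{k-1}\frac{m_j+\dots+m_x}{m_xr_x}.\tag{6}$$
Write $T_{\mathsf A}$ and $T_{\mathsf B}$ for $T_{0,n}$ on the two slopes. The terms of (6) are $O(1/N)$, so we can choose the ramp length of $\mathsf A$ to get
$$ET_{\mathsf A}=1-\sigma-\ell/r+O(1/N),\qquad ET_{\mathsf B}=\sigma+O(1/N).\tag{7}$$
Then $ET_{0,L}$ tends to $1-\sigma$ on $\mathsf A$ and to $\beta+\sigma$ on $\mathsf B$. Since $1\ge ET_{\mathsf A}\ge\kappa^{-1}\log(1+n/N)$, we have $\kappa(N+n)\le r$ on $\mathsf A$. So on both slopes $L=O(N)$, and $r_x$ is nondecreasing with values in $[N,r]$.

For $i\in\mathbb Z$, let
$$U_i=\min(i,\ell-i)_+,\qquad w_i=U_i-U_{i-1}.$$
Call $n-1+i$ the $i$-th chute state. The edge leading down from it carries the perturbation $w_i$ on $\mathsf A$ and $-w_i$ on $\mathsf B$. Finally, join the two tops by an edge of conductance $\alpha$, the *bridge*. The bridge and the remaining edges are unperturbed.

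This is the network of Proposition 3. Its total jump rates are at most $2r$. We write $\mathcal I_{\mathsf A}$ and $\mathcal I_{\mathsf B}$ for the information of each slope on its own.

**Lemma 6.** *On either slope, $\operatorname{Var}T_{j,k}\le12\,ET_{j,k}/r_j$, and*
$$\log Ee^{\lambda T_{j,k}}\le\frac{\lambda\,ET_{j,k}}{1-12\lambda/r_j}\qquad(0\le\lambda<r_j/12).$$

*Proof.* Let $f_k=0$ and $g_x=\sqrt{m_x}f_x$. Since $m_x/m_{x+1}\le1/2$, the triangle inequality gives
$$\sum_{x=j}^{k-1}m_xr_x(f_x-f_{x+1})^2\ge r_j\sum_{x=j}^{k-1}\Big(g_x-\sqrt{\tfrac{m_x}{m_{x+1}}}\,g_{x+1}\Big)^2\ge r_j(1-2^{-1/2})^2\sum_{x=j}^{k-1}g_x^2 .$$
So all the rates in (F1) are at least $r_j/12$. Both claims follow, the second from $-\log(1-u)\le u/(1-u)$. ∎

**Lemma 7.** *For the whole network and for each slope, $|\dot\pi_1|\le N^2\pi_1$.*

*Proof.* Let $M$ be the score of the path on $[0,1]$, and $J$ its number of jumps. Then $|M|\le J+2r$, and $J$ is dominated by a Poisson variable of mean $2r$. Moreover $p_1(x,y)\ge e^{-2r}\alpha^k/k!$, where $k=O(N)$ is the distance from $x$ to $y$. By Jensen's inequality,
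$$E_x[J\mid X_1=y]\le\log\frac{E_xe^J}{p_1(x,y)}=O(N\log N).$$
The claim follows, as $(\dot\pi_1/\pi_1)(x,y)=E_x[M\mid X_1=y]$. ∎

### 3.3. Estimates for the two slopes

Let $\zeta$ be the hitting time of the well. Two independent copies of the chain on a slope have met by the time both have visited the well. Hence
$$|p_s(z,y)-p_s(z',y)|\le P_z(\zeta>s)+P_{z'}(\zeta>s).\tag{8}$$

**Lemma 8.** $\mathcal I_{\mathsf A}(1)\le e^{-N+o(N)}$.

*Proof.* Let $\mu$ be the normalised masses of $\mathsf A$, so that its total mass is $1/\mu_0$. Since $p_s(L,L)\ge\mu_L$, (F2), Lemma 6 and Chebyshev's inequality give
$$p_1(x,y)/\mu_y\ge P(T_{0,L}\le1)\ge1/2 .$$
Thus $\mu_0\mathcal I_{\mathsf A}(1)\le2\|\dot p_1\|_{HS}^2$, with the Hilbert–Schmidt norm taken on $L^2(\mu)$.

Let $(\lambda_k,u_k)_{k\ge0}$ be the eigenpairs of $-\mathcal L$, with $u_0=1$. Then
$$\langle u_j,\dot p_1u_k\rangle=\langle u_j,\dot{\mathcal L}u_k\rangle\int_0^1e^{-s\lambda_j-(1-s)\lambda_k}ds,$$
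and the squared integral is at most $e^{-2\lambda_j}+e^{-2\lambda_k}$. The symmetric operator $\dot{\mathcal L}$ annihilates constants, has norm at most $4r$, and involves only states $z\ge n$. Therefore
$$\|\dot p_1\|_{HS}^2\le2\sum_{k\ge1}e^{-2\lambda_k}\|\dot{\mathcal L}u_k\|^2\le32r^2\sum_{z\ge n}\big(p_2(z,z)-\mu_z\big).$$
By (8), each summand is at most $2P_\mu(\zeta>2)/\mu_z$. For $z\ge n$ we have $\mu_z\ge\alpha^\ell/2=e^{-o(N)}$. It remains to prove that
$$P_\mu(\zeta>2)\le\mu_0e^{-N+o(N)}.\tag{9}$$

Split the event according to the smallest state $j<L$ visited during $[0,2]$. Put $\lambda=\sigma r_j/48$. By (6), $ET_{j,L}\le ET_{0,L}\le1-3\sigma/4$, so Lemma 6 gives $Ee^{\lambda T_{j,L}}\le e^{\lambda(1-\sigma/2)}$. Starting from $j$ or $j+1$, the probability of staying in $[j,L-1]$ for a time $s$ is thus at most
$$P(T_{j,L}>s)\le G(s):=e^{\lambda(1-\sigma/2-s)}.$$

The path either starts at $j$, or first enters $j$ from $j+1$ at some time $s$. In the second case, reverse the part before $s$. The contribution of $j$ is then at most
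$$\mu_jG(2)+\mu_jr_j\int_0^2G(s)G(2-s)\,ds\le(1+2r)\mu_je^{-\sigma\lambda}=(1+2r)\mu_je^{-r_j/\kappa}.$$
Now $r_j/\kappa\ge N+\min(j,n)$, while $\mu_j\le\mu_02^{\min(j,n)}\alpha^{-\ell}$. Summing over $j$ proves (9). ∎

**Lemma 9.** *If $\sigma$ is small enough in terms of $\beta$, then $\mathcal I_{\mathsf B}(1)\le e^{-cN}$ for some $c>0$.*

*Proof.* On $\mathsf B$ we have $\sum_e|w_e|c_e\le r\ell2^n\alpha^{-\ell}\le e^{\sigma r}$. By symmetry it suffices to bound the $O(N^2)$ terms with $x\le y$.

Suppose $x\ge2\sigma r$. Then $m_x\ge\alpha^{-\sigma r}$. Also $p_1(x,y)\ge e^{-2r}r^{y-x}/(y-x)!\ge e^{-2r}$, since $y-x\le r$. By (4), $|\dot\pi_1|\le e^{\sigma r}$, and so
$$\dot\pi_1^2/\pi_1\le e^{2\sigma r+2r}\alpha^{\sigma r}\le e^{-N}.$$

Now suppose $x<2\sigma r$, and put $s_0=(1-\beta)/2$. Below, $c_1>0$ is a sufficiently small constant depending only on $\beta$.

For $s\le s_0$, we use (8), Lemma 6 and $ET_{0,L}\le\beta+(1-\beta)/4$ to get
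$$|\nabla_ep_{1-s}(\cdot,y)|\le2P(T_{0,L}>1-s_0)\le e^{-c_1r}.$$
For $s\ge s_0$, let $f(z)=(3/4)^z$. The upward rates are at most $r/2$, so $\mathcal Lf\le-rf/12+rf(L)/4$. This gives $p_sf\le e^{-rs/12}+3f(L)$. Hence, for every $z$,
$$p_s(z,x)\le(4/3)^{2\sigma r}\big(e^{-rs_0/12}+3f(L)\big)\le e^{(\sigma-c_1)r}.$$

By (4) and Lemma 7, $\dot\pi_1^2/\pi_1\le N^2|\dot\pi_1|\le N^2e^{(2\sigma-c_1)r}$. We fix $\sigma<c_1/2$. ∎

### 3.4. Estimates for crossing paths

Let $\bar p_s$ be the transition matrix obtained by deleting the bridge and all upward jumps from the states $x\ge n$ of both slopes. For $x\in\mathsf A$ and $y\in\mathsf B$, define
$$\Psi_t(x,y)=\int_0^t\bar p_s(0_{\mathsf A},x)\,\bar p_{t-s}(0_{\mathsf B},y)\,ds .$$

**Lemma 10.** *The pairs in $\mathsf A\times\mathsf A$ and $\mathsf B\times\mathsf B$ contribute $o(\alpha)$ to $\mathcal I(1)$. On $\mathsf A\times\mathsf B$, for $t\le2$,*
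$$\|\pi_t/\alpha-\Psi_t\|_{\ell^1}+\|\dot\pi_t/\alpha-\dot\Psi_t\|_{\ell^1}=O(N^{-8}).\tag{10}$$

*Proof.* On $\mathsf A\times\mathsf A$ write $\pi_1=\pi'+\pi''$, where $\pi'$ counts the paths that do not use the bridge. Let $\mathbb E^{\mathsf A}$ denote integration over paths of the slope $\mathsf A$ alone, with initial measure $m$, and let $\pi^{\mathsf A}$ be its pair measure at time one. If $\vartheta\le1$ is the time spent at the top, then
$$\pi'(x,y)=\mathbb E^{\mathsf A}[e^{-\alpha\vartheta};X_0=x,X_1=y].$$
So $\pi'\ge\pi^{\mathsf A}/2$ and $|\dot\pi'-\dot\pi^{\mathsf A}|\le\alpha\,\mathbb E^{\mathsf A}[|M|\vartheta;X_0=x,X_1=y]$. By Cauchy–Schwarz,
$$\mathcal F(\pi')\le4\mathcal I_{\mathsf A}(1)+4\alpha^2\int_0^1\mathbb E^{\mathsf A}[M^2;X_s=0]\,ds .$$
Given $X_s=0$, the past and the future are chains started at the top. Since $m_0=1$ and $|M|\le J+2r$, the integrand is $O(N^2)$. By Lemma 8, $\mathcal F(\pi')=o(\alpha)$.

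Now let $\mathbb E$ refer to the whole network with initial measure $m$. Reversing the path before its first crossing gives $\mathbb E[M^4;\text{a crossing}]=O(\alpha N^4)$. It also shows that the paths with at least two crossings have mass $O(\alpha^2)$. Hence
$$\mathcal F(\pi'')\le\mathbb E[M^2;\text{at least two crossings}]=O(\alpha^{3/2}N^2)=o(\alpha).$$
The same argument applies to $\mathsf B$, using Lemma 9.

For $x\in\mathsf A$ and $y\in\mathsf B$, the same reversal yields, for all small $\eta$,
$$\pi_t(x,y)=\alpha\int_0^tp^\dagger_s(0_{\mathsf A},x)\,p_{t-s}(0_{\mathsf B},y)\,ds,$$
where $p^\dagger$ is the chain on $\mathsf A$ killed at rate $\alpha$ at the top. The generators of $p^\dagger$ and $p$ differ from that of $\bar p$ by $O(\alpha r)=O(N^{-9})$ in the $\ell^\infty$ operator norm, and so do their $\eta$-derivatives. These derivatives have norm $O(N)$. Duhamel's formula now gives (10). ∎

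**Lemma 11.** *We have $\mathcal F(\Psi_1)=O(\log N)$. Moreover, there is a function $F$ on $\mathsf A\times\mathsf B$ with $|F|\le\ell$, $\dot\Psi_\gamma(F)\gtrsim N$ and $\Psi_\gamma(F^2)\lesssim N^{3/2}$.*

*Proof.* Prolong both chutes indefinitely at rate $r$. This splits each well into infinitely many states, which can only increase $\mathcal F$.

Condition on the two independent ramp paths, whose laws do not depend on $\eta$. Write $\psi$ for the resulting conditional version of $\Psi_t$, so that $\Psi_t=E\psi$. Put $\Lambda=r(t-T_{\mathsf A}-T_{\mathsf B})$. By (7) and Lemma 6,
$$E\Lambda=(t-1)r+\ell+O(1),\qquad\operatorname{Var}\Lambda=O(N).\tag{11}$$

*Step 1: the score.* Let $a_i(s)$ be the probability of being in the $i$-th chute state of $\mathsf A$ at time $s$ after entering the chute. At $\eta=0$ it equals $\mathrm{Po}_{rs}(i-1)$. Its Laplace transform is
$$\frac1{r(1+\eta w_i)+\lambda}\prod_{l<i}\frac{r(1+\eta w_l)}{r(1+\eta w_l)+\lambda},$$
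whose logarithmic derivative in $\eta$ is $U_{i-1}-U_i\,r/(r+\lambda)$. Therefore
$$\dot a_i=U_{i-1}a_i-U_ia_{i+1}.\tag{12}$$
On $\mathsf B$ the sign is reversed.

Take chute states $i$ of $\mathsf A$ and $j$ of $\mathsf B$, and put $k=i+j$. If $\Lambda\le0$, then $\psi(i,j)=0$. Otherwise (5) and (12) give
$$\psi(i,j)=\frac{\mathrm{Po}_\Lambda(k-1)}r,\qquad\frac{\dot\psi}{\psi}(i,j)=(U_i-U_j)\Big(1-\frac\Lambda k\Big)-(w_i-w_j).\tag{13}$$

*Step 2: the case $t=1$.* Since $U_j=U_{\ell-j}$, we have $|U_i-U_j|\le|k-\ell|$. There are $k-1$ pairs with $i+j=k$, and $\mathrm{Po}_\Lambda(k-1)/k=\mathrm{Po}_\Lambda(k)/\Lambda$. So the pairs of chute states contribute to $\mathcal F(\psi)$ at most
$$\frac{8\Lambda}r+\frac2{r\Lambda}\sum_k\mathrm{Po}_\Lambda(k)(k-\ell)^2(k-\Lambda)^2\lesssim\frac{1+\Lambda+(\Lambda-\ell)^2}r .$$
By (11), this has expectation $O(1)$.

Next consider pairs with $\mathsf A$ in its $i$-th chute state and $\mathsf B$ on its ramp. These come from times $s$ with $u:=r(s-T_{\mathsf A})>\Lambda_+$. By (12) and subadditivity, they contribute at most
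$$\frac1r\sum_{i=1}^\ell\int_{\Lambda_+}^\infty\mathrm{Po}_u(i-1)\Big(U_i\Big(1-\frac ui\Big)-w_i\Big)^2du .$$
In this range $U_i\le\ell-i\le|\ell-\Lambda|+|u-i|$. The function $u\mapsto\mathrm{Po}_u(i-1)$ is a gamma density with mean $i$, variance $i$ and fourth central moment at most $9i^2$. So the last display is at most a constant times
$$\frac1r\sum_{i=1}^\ell\Big(1+\frac{(\ell-\Lambda)^2}i\Big),$$
which has expectation $O(\log N)$.

The same bound holds with the slopes exchanged, and $\dot\psi=0$ on pairs of ramp states. Hence $\mathcal F(\Psi_1)\le E\mathcal F(\psi)=O(\log N)$.

*Step 3: the case $t=\gamma$.* Given $\Lambda$, let $K-1$ be Poisson with mean $\Lambda_+$. Put $k_0=E\Lambda$ and $g_k=P(K=k)/r$. By (11), $E(K-k_0)^2=O(N)$. So there is $a\asymp\sqrt N$ with $P(|K-k_0|>a-1)\le1/4$.

Let $\phi$ be $1$-Lipschitz, equal to the identity on $[-1,1]$ and zero outside $[-2,2]$. Put $\phi_k=\phi((k-k_0)/a)$. Define $F(i,j)=U_i\phi_{i+j}$ on pairs of chute states, and $F=0$ elsewhere.

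Since $0<\gamma-1<\beta$, on the support of $F$ we have $i<\ell<j<\lfloor\beta r\rfloor$. In particular the support consists of states of the original chutes. There (13) gives
$$\Psi_\gamma(i,j)=g_k,\qquad\dot\Psi_\gamma(i,j)=U_i(g_k-g_{k+1})-w_ig_k .$$
Summation by parts shows that
$$\sum_k\phi_k(g_k-g_{k+1})=\sum_k(\phi_k-\phi_{k-1})g_k\ge\frac1{ra}\Big(\frac34-\frac14\Big).$$
As $\sum_iU_i^2\asymp\ell^3\asymp N^{5/2}$, we conclude that
$$\dot\Psi_\gamma(F)\ge\frac{\sum_iU_i^2}{2ra}-\frac{\ell^2}r\gtrsim N,\qquad\Psi_\gamma(F^2)\le\frac{\sum_iU_i^2}r\lesssim N^{3/2}.\qquad∎$$

### 3.5. Proof of Proposition 3

Let $S=\dot\pi_1/\pi_1$ on $\mathsf A\times\mathsf B$, so that $|S|\le N^2$ by Lemma 7. By (10) and (3), these pairs contribute to $\mathcal I(1)$ the amount
$$2\dot\pi_1(S)-\pi_1(S^2)\le\alpha\big(\mathcal F(\Psi_1)+O(N^{-4})\big).$$
By symmetry and Lemmas 10 and 11, $\mathcal I(1)=O(\alpha\log N)$. With $F$ from Lemma 11, (10) gives
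$$\mathcal I(\gamma)\ge\dot\pi_\gamma(F)^2/\pi_\gamma(F^2)\gtrsim\alpha N^{1/2}.\qquad∎$$

## 4. Ladder networks

*Proof of Proposition 4.* Take vertices $A_1,\dots,A_n$, $B_1,\dots,B_n$ and $o=A_0=B_{n+1}$, and put $r=n/\tau$. For $1\le i\le n$, give $A_i$ the mass $\delta^i$ and $B_i$ the mass $\delta^{n+1-i}$. Give $o$ the mass $\Omega$.

Join $A_i$ to $A_{i-1}$ and $B_i$ to $B_{i+1}$ by unperturbed edges, with conductances chosen so that the jumps $A_i\to A_{i-1}$ and $B_i\to B_{i+1}$ have rate $r$. Join $A_i$ to $B_i$ by a rung with conductance $\alpha$ and perturbation
$$w_i=\sqrt r\,\big(V(i/r)-V((i-1)/r)\big).$$
The graph is a ladder with one further vertex in its outer face, so it is planar. We take four limits in turn.

*1. Let $\Omega\to\infty$.* The state $o$ becomes absorbing. Away from $(o,o)$, both $\pi_s$ and $\dot\pi_s$ converge, and the limit of $\pi_s$ is positive. The rows of $\dot\pi_s$ sum to zero, so $\dot\pi_s(o,o)$ stays bounded, while $\pi_s(o,o)\to\infty$. Thus the term $(o,o)$ drops out of $\mathcal I(s)$.

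*2. Let $\alpha\to0$.* We have $\dot\pi_s=O(\alpha)$. Except at pairs on opposite rails, $\pi_s$ has a positive limit. At the pair $(A_x,B_y)$, reversing the path before the first use of a rung shows that $\pi_s/\alpha$ converges, together with its $\eta$-derivative, to
$$\Psi(x,y)=\sum_i(1+\eta w_i)\int_0^sp_u(A_i,A_x)\,p_{s-u}(B_i,B_y)\,du>0 .$$
Here $p$ refers to the chain without rungs. Hence $\mathcal I(s)/(2\alpha)\to\mathcal F(\Psi)$.

*3. Let $\delta\to0$.* The reverse jumps along the rails have rate $r\delta$ and disappear. By (5), the limit of $\Psi(x,y)$ is zero for $y<x$, and otherwise equals
$$r^{-1}\,\mathrm{Po}_{rs}(y-x+1)\sum_{i=x}^y(1+\eta w_i).$$
Since $|\dot\Psi|\le\max_i|w_i|\,\Psi$, we may pass to the limit in every term of $\mathcal F(\Psi)$. This gives
$$\sum_{k=1}^n\frac{r\,\mathrm{Po}_{rs}(k)}k\cdot\frac1r\sum_{x=0}^{n-k}\Big(V\Big(\frac{x+k}r\Big)-V\Big(\frac xr\Big)\Big)^2 .$$

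*4. Let $n\to\infty$.* The weights $r\,\mathrm{Po}_{rs}(k)/k=\frac{k+1}{ks}\mathrm{Po}_{rs}(k+1)$, $k\ge1$, concentrate at $k/r=s$, and their total mass tends to $1/s$. The inner sums are bounded Riemann sums. So the last display converges to the stated integral.

Dividing all masses and conductances by $2\alpha$ and choosing a diagonal sequence completes the proof. ∎

## 5. Spectral approximation of networks by diffusions

We now prove Proposition 5. Realising a weighted graph as the low spectrum of a differential operator is a classical device; see Colin de Verdière [3]. Here we also need the scores to converge.

### 5.1. Realising the conductances

In $(0,\infty)^d$, choose disjoint closed balls $D_x$, one for each vertex. For each edge $e=\{x,y\}$, choose a smooth, compactly supported $\rho_e\ge0$ that is positive on an arc joining the interiors of $D_x$ and $D_y$. The assumption on the graph allows us to make these supports pairwise disjoint, with $\operatorname{supp}\rho_e$ meeting no other ball.

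Let $\varphi>0$ be smooth on $[0,\infty)$, constant near $0$ and equal to $e^{-z}$ for $z\ge1$. Put $\rho_0(z)=\prod_i\varphi(z_i)$ and $\rho=\delta\rho_0+\sum_e\rho_e$.

For a function $v$ on the vertices, let $\mathcal V_v$ consist of those $f\in H^1(\rho_0)$ that equal $v_x$ on each $D_x$. Define
$$\mathcal E(v)=\min_{f\in\mathcal V_v}\int|\nabla f|^2\rho,$$
and let $\tilde v$ be the minimiser.

As $\delta\downarrow0$, $\mathcal E(v)$ decreases to $\inf_{\mathcal V_v}\sum_e\int|\nabla f|^2\rho_e$. By a partition of unity, the terms can be minimised separately. The infimum for $e$ is a multiple of $(\nabla_ev)^2$, and the multiple is positive by Poincaré's inequality near the arc. We scale $\rho_e$ so that it equals $c_e$.

Now replace each $\rho_e$ by $(1+\eta w_e)\rho_e$ and use $\tilde v$ as a competitor. Doing this for one small $\eta$ of each sign shows that
$$\int|\nabla\tilde v|^2\sum_ew_e\rho_e\to\sum_ew_ec_e(\nabla_ev)^2\qquad(\delta\downarrow0).$$

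Let $H$ be $\rho^{-1}\sum_ew_e\rho_e$ multiplied by a smooth cut-off that vanishes on the balls, and put $\dot{\mathcal E}(v)=\int H|\nabla\tilde v|^2\rho$. Since $\nabla\tilde v=0$ on the balls, we can choose $\delta$ and then the cut-off so that $(\mathcal E,\dot{\mathcal E})$ is arbitrarily close to the Dirichlet form of the network and its derivative.

The matrices $\pi_t$ and $\dot\pi_t$ depend continuously on this pair of forms, and $\pi_t>0$. We may therefore fix $\rho$ and $H$, and let $\pi_t$, $\dot\pi_t$ and $\mathcal I$ refer to $(m,\mathcal E,\dot{\mathcal E})$ from now on.

### 5.2. The diffusions and their spectra

Let $\chi\ge0$ be smooth, positive exactly in the interiors of the balls and log-concave on each, with $\int_{D_x}\chi=m_x$. For large $R$, let $\rho_R$ be the restriction of $\rho$ to $[0,R]^d$. If $d=1$, modify it on $[R-1,R]$ by a smooth factor, bounded above and below uniformly in $R$, so that it is constant near $R$. Put
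$$\nu=\chi+R^{-2}\rho_R .$$

The gradients of $\log\nu(R\,\cdot)$ and $H(R\,\cdot)$ form an admissible pair. The total mass $|\nu|$ tends to one, and the variance of $H$ is $O(R^{-2})$. The process $Y=RX$ has the Dirichlet form
$$\mathcal E_R(f)=\int|\nabla f|^2(\rho_R+R^2\chi)\quad\text{on }L^2(\nu).$$
Let $(\lambda_k,u_k)_{k\ge0}$ be its eigenpairs in increasing order, and let $q$ be the number of vertices. Implicit constants below do not depend on $R$.

The weight $e^{-z}$ on $[0,R]$ has Neumann eigenvalues $0$ and $1/4+(k\pi/R)^2$, $k\ge1$. Tensorising and comparing weights gives
$$\int f^2\rho_R\lesssim\int|\nabla f|^2\rho_R+\int f^2\chi,\qquad\lambda_k\gtrsim k^{2/d}R^{-2}.\tag{14}$$

**Lemma 12.** *For each $s>0$, we have $\sum_{k\ge q}(1+\lambda_k)e^{-s\lambda_k}\to0$ as $R\to\infty$. Moreover, every sequence $R\to\infty$ has a subsequence along which, for $k<q$, $\lambda_k\to\bar\lambda_k$ and $u_k\to\tilde v_k$, weakly in $H^1$ and strongly in $L^2$ on bounded sets. Here $(\bar\lambda_k,v_k)_{k<q}$ is an orthonormal eigensystem of $\mathcal E$ on $\ell^2(m)$.*

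*Proof.* Suppose that $\int_{D_x}f\chi=0$ for all $x$. Poincaré's inequality for log-concave densities gives $\int f^2\chi\lesssim R^{-2}\mathcal E_R(f)$. By (14), it follows that $\int f^2\nu\lesssim R^{-2}\mathcal E_R(f)$. So $\lambda_q\gtrsim R^2$. Together with the second part of (14), this proves the first claim.

The test functions $\tilde v$ show that $\lambda_0,\dots,\lambda_{q-1}$ are bounded. By (14) and Rellich's theorem, these eigenpairs have subsequential limits $(\bar\lambda_k,\bar u_k)$ with $\bar u_k\in H^1(\rho)$. Since $\int|\nabla u_k|^2\chi=O(R^{-2})$, we have $\bar u_k\in\mathcal V_{v_k}$ for some $v_k$. Since $R^{-2}\int u_k^2\rho_R\to0$, the $v_k$ are orthonormal in $\ell^2(m)$.

Testing the eigenvalue equation with $f\in\mathcal V_v$ and passing to the limit gives
$$\int\nabla\bar u_k\cdot\nabla f\,\rho=\bar\lambda_k\langle v_k,v\rangle_m .$$
The choice $v=0$ shows that $\bar u_k=\tilde v_k$. The choice $f=\tilde v$ shows that $v_k$ is an eigenvector. ∎

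### 5.3. Proof of Proposition 5

It suffices to prove $I(t)\to\mathcal I(t)$ along a subsequence as in Lemma 12. Fix $0<a<t/2$, and put $M^a=M_{t-a}-M_a$ and $g=R^2|\nabla H|^2$. Then $d\langle M\rangle_s=\frac12g(Y_s)\,ds$, and $g\nu=|\nabla H|^2\rho$ does not depend on $R$. Hence
$$E(M_t-M^a)^2\lesssim a.\tag{15}$$

By the Burkholder–Davis–Gundy inequality and the spectral theorem,
$$E(M^a)^4\lesssim E\Big(\int_0^tg(Y_s)\,ds\Big)^2\lesssim\sum_k\frac{\langle g,u_k\rangle_\nu^2}{1+\lambda_k}\lesssim1.\tag{16}$$
The last bound holds because (14) gives $\langle g,f\rangle_\nu^2\lesssim\|f\|_\nu^2+\mathcal E_R(f)$ for all $f$.

Itô's formula and reversibility yield
$$|\nu|\,E[M^au_j(Y_0)u_k(Y_t)]=\xi_{jk}\int_a^{t-a}e^{-s\lambda_j-(t-s)\lambda_k}ds=:G_{jk},\qquad\xi_{jk}=\int u_j\,\nabla H\cdot\nabla u_k\,\rho .$$
Put $G=\sum_{j,k}G_{jk}\,u_j\otimes u_k$ and $Q=\sum_ke^{-t\lambda_k}u_k\otimes u_k$. The pair $(Y_0,Y_t)$ has density $Q/|\nu|$ with respect to $\nu\otimes\nu$, and
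$$E[M^a\mid Y_0,Y_t]=(G/Q)(Y_0,Y_t).$$

By (14), $G_{jk}^2\lesssim(1+\lambda_j)(1+\lambda_k)e^{-2a(\lambda_j+\lambda_k)}$. By Lemma 12, the terms of $G$ and $Q$ with an index at least $q$ therefore sum to $o(1)$ in $L^2(\nu\otimes\nu)$. For $j,k<q$,
$$\xi_{jk}\to\int\tilde v_j\,\nabla H\cdot\nabla\tilde v_k\,\rho=-\dot{\mathcal E}(v_j,v_k).$$
The equality holds because $H\tilde v_j\in\mathcal V_0$, so that $\int\nabla(H\tilde v_j)\cdot\nabla\tilde v_k\,\rho=0$.

Let $\dot\pi_t^a$ be the Duhamel integral for $\dot\pi_t$, restricted to $[a,t-a]$. We have shown that, up to $o(1)$ in $L^2(\nu\otimes\nu)$, the kernels $Q$ and $G$ equal
$$\frac{\pi_t(x,y)}{m_xm_y}\quad\text{and}\quad\frac{\dot\pi^a_t(x,y)}{m_xm_y}\qquad\text{on }D_x\times D_y,$$
and vanish elsewhere. As $\pi_t>0$, the variable $E[M^a\mid Y_0,Y_t]$ converges in law to $\dot\pi_t^a/\pi_t$ under $\pi_t$. By (16), its second moment converges to $\sum(\dot\pi_t^a)^2/\pi_t$. Letting $a\to0$ and using (15), we obtain $I(t)\to\mathcal I(t)$. ∎
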